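# A ½ log d Threshold on Model Bits for Double Quantization of Analytic Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Double quantization sends both the model and the gradient in fixed-point form, and takes one full-precision gradient, a snapshot, per epoch. We ask how much the quantized rounds can add to the snapshots. We consider smooth convex losses on the unit ball of $\mathbb R^d$ with a fixed radius of analyticity, a class that contains logistic regression. Models are $b_x$-bit integer vectors with one scale and no recentering. Gradients and their scales are rounded stochastically.

Let $g=\frac12\log d-b_x\ge4$. Allow $S\le d/4000-1$ snapshots and $N$ quantized rounds, with $d^{C}\le N\le 2^{g2^{b_x}}$ for a constant $C$, and at most $\log N$ gradient bits per coordinate. We prove that the minimax error is
$$N^{-\Theta(1/g)}/(S+1)^2 .$$
With $b_x\le0.49\log d$ and $O(\log d)$ gradient bits, polynomially many rounds improve on Nesterov's method by only a constant factor. With $b_x\ge\frac12\log d-O(1)$, they reach any inverse-polynomial accuracy without snapshots. The obstruction needs both quantizers: with accurate full gradients, $\log\log(1/\epsilon)+O(1)$ model bits give accuracy $\epsilon$ in $\mathrm{poly}(d/\epsilon)$ rounds.

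## 1 Introduction

In data-parallel training, a master sends models to workers and receives gradients in return. Yu, Wu and Huang [1] proposed rounding both messages, and called this *double quantization*. Their algorithms run in epochs. Each epoch starts with one exact gradient at a full-precision *snapshot* and continues with many quantized *inner rounds*.

This design leaves two questions. The first concerns the inner rounds. The accelerated method of [1] has a stated error bound of $\tilde O(1/S^2)$ after $S$ epochs, an order that Nesterov's method attains from the snapshots alone. Can the inner rounds improve it, or even replace the snapshots? The second concerns the model width $b_x$. The analysis in [1] requires the rounding error of the model to shrink with its distance from the snapshot, while the main experiments fix $b_x$. What can a fixed width achieve?

We answer both questions for the problem
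$$\min_{x\in\Omega}f(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad \Omega=\{x\in\mathbb R^d:\|x\|\le1\},\tag{1}$$
where $f$ is convex, smooth and analytic near $\Omega$. Analyticity strengthens the lower bounds. It also makes it possible to recover gradients away from the grid by extrapolation.

The answer depends on the *bit deficit*
$$g=\tfrac12\log d-b_x .$$
Below, $b$ is the number of gradient bits per coordinate, and constants depend on the radius of analyticity. The lower bounds assume $g\ge4$, $4000(S+1)\le d$, and the message formats of Section 3. Our contributions are as follows.

(i) For every $b\ge2$ and $1\le k<2^{b_x-2}$, we obtain error $O(e^{-ck}/(S+1)^2)$ with $\mathrm{poly}(d,S,2^{k\max\{g,1\}})$ inner rounds. The case $S=0$ is included.

(ii) For $n=1$, we remove the deficit from the number of rounds by using $O(k\log d+\log(S+1))$ gradient bits.

(iii) We prove that every randomized algorithm with $N$ inner rounds has worst-case error at least $\exp(-C(b+\log(dN))/g)/(S+1)^2$. Together with (i), this gives the rate in the abstract. It also shows that the gradient width in (ii) has the right order for polynomially many rounds when $g=\Omega(\log d)$ and $k$ is sufficiently large.

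(iv) Even with unlimited rounds and exact replies, the error is at least $\exp(-Cb_x2^{b_x})/(S+1)^2$. The error floor is therefore doubly exponentially small in $b_x$.

## 2 Related Work

**Quantization.** Unbiased gradient quantization [2, 3] costs a polynomial factor in the number of rounds. Convergence bounds for training with rounded weights have floors that are polynomial in the grid spacing [4, 5, 6]. The floors in [6] are shown to be tight in that paper's setting, where the iterates stay on the grid. Bit centering [7] and compression of model differences [8] avoid such floors by moving the grid. The lower bounds in [9, 10] concern compressed or bit-limited gradients. In our problem the points at which gradients can be evaluated are restricted as well.

**Extrapolation.** Cancelling bias by combining several sample sizes is classical [11, 12], and was recently applied to SGD with missing data [13]. The closest precedent for our identity (3) is the work of Becker, Klein, Slote, Volberg and Zhang [14]. They extrapolate in the reciprocal of an integer parameter to obtain dimension-free discretization inequalities on polydiscs and cubes. On the Euclidean ball with an integer grid, the cost depends on the dimension, and our threshold comes from this dependence. Splitting numbers into low-precision slices is familiar from accurate matrix multiplication [15].

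**Acceleration and its limits.** Our outer loop is the method of Monteiro and Svaiter [16], applied to a surrogate with a nearby Hessian as in [17]. Our quadratic lower bound uses the Wishart conditioning argument of Braverman, Hazan, Simchowitz and Woodworth [18]. Inverse Wishart moments serve a related purpose in [19].

What is new here is the joint dependence on model bits, gradient bits, rounds and snapshots, with upper and lower bounds that match in the exponent up to constants over the stated range.

**Notation.** Logarithms are to base 2, $\|\cdot\|$ is the Euclidean or operator norm, and $\Pi$ is the projection onto $\Omega$. We assume $d,b,b_x\ge2$, and write $s=2^{b_x-1}$ and $g_+=\max\{g,1\}$. The constants $c,C>0$ depend only on the radius $\rho$ of Assumption 1 and may change between lines.

## 3 Preliminary

### 3.1 Low-Precision Messages

As in [1], a quantized model belongs to
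$$\mathcal X=\{\delta q:\ \delta\in\mathbb R,\ q\in\{-s,\dots,s-1\}^d\}.$$
Our lower bounds allow any real $\delta$. Our algorithms use only small integers times powers of two.

A gradient $\alpha\ne0$ is quantized in two steps.

1. Round $t=\|\alpha\|_\infty/(2^{b-1}-1)$ stochastically to a neighboring floating-point number, with a 24-bit significand and unrestricted exponent. Let $\delta_\alpha\in(t,2t]$ be the next floating-point number above the result.
2. Round the coordinates of $\alpha$ to multiples of $\delta_\alpha$, independently and without bias.

Call the result $Q(\alpha)$, and put $Q(0)=0$. Then
$$\mathbf EQ(\alpha)=\alpha,\qquad \|Q(\alpha)-\alpha\|\le8\sqrt d\,2^{-b}\|\alpha\|.\tag{2}$$

This is the quantizer of [1], with one change. That paper charges 32 bits for the scale but analyzes it as a real number, and we round it. An unrounded scale would be an exact measurement of the gradient, which Theorem 3 does not cover.

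### 3.2 Snapshots and Inner Rounds

The master is randomized and computes exactly. It may interleave two operations adaptively.

- In a **snapshot**, it chooses $\tilde x\in\mathbb R^d$ and receives $f(\tilde x)$ and $\nabla f(\tilde x)$.
- In an **inner round**, it chooses $y\in\mathcal X$. A worker draws a fresh uniform index $a$ and returns $Q(\nabla f_a(y))$. The master may instead name an earlier snapshot $\tilde x$ and receive $Q(\nabla f_a(y)-\nabla f_a(\tilde x))$.

The output is any point of $\Omega$. This protocol contains AsyLPG and Acc-AsyLPG [1] at a fixed $b_x$, with the scale rounded as above. It excludes recentered or randomly rotated grids.

The lower bounds hold without delays. Our algorithms issue inner rounds in nonadaptive batches, so replies within a batch may arrive in any order.

## 4 Algorithms

Fix $\rho\in(0,1]$ and let $\Omega_\rho=\{z\in\mathbb C^d:\operatorname{dist}(z,\Omega)<\rho\}$.

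**Assumption 1.** The function $f$ is convex and has a 1-Lipschitz gradient on $\mathbb R^d$. It extends holomorphically to $\Omega_\rho$, where $\|\nabla f\|\le1$.

**Assumption 2.** Each $f_i$ satisfies $\|\nabla f_i\|\le1$ on $\Omega$.

Logistic regression with bounded features satisfies both assumptions after rescaling, because $|1+e^t|\ge1$ for $|\operatorname{Im}t|\le\pi/2$.

Let $\mathcal E(S,N)$ be the minimax value of $\mathbf Ef(x_{\rm out})-\min_\Omega f$ over these instances, with at most $S$ snapshots and $N$ inner rounds.

### 4.1 Extrapolation from Quantized Models

Fix an integer $1\le k<2^{b_x-2}$, so that $2k\le s-1$. Let $F_j$ be the degree-$j$ homogeneous part of the Taylor series of $\nabla f$ at the origin. We first replace $f$ by a polynomial.

**Lemma 1.** *There are $\lambda_0,\dots,\lambda_k\in[0,1]$ and $\eta=Ce^{-ck}$, depending only on $k$ and $\rho$, with the following property. The field $\Phi=\sum_{j\le k}\lambda_jF_j$ is the gradient of a polynomial $p$, and on $\Omega$,*
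$$\|\nabla f-\nabla p\|\le\eta,\qquad\|\nabla^2f-\nabla^2p\|\le\eta .$$

Since the scale is free, $\Phi$ can be read along any line in $\mathcal X$. Put $\Gamma(y)=(1+44\|y\|/\rho)^k$.

**Lemma 2.** *For $y\in\mathcal X$ and an integer $M\ge k$, there are points $y_0,\dots,y_M\in\mathcal X\cap\Omega$ and numbers $c_0,\dots,c_M$, independent of $f$, such that*
$$\sum_l|c_l|\le11^M\Gamma(y),\qquad\Big\|\sum_lc_l\nabla f(y_l)-\Phi(y)\Big\|\le2^{-M}\Gamma(y).$$

To reach a point $x$ outside $\mathcal X$, take a random $Z\in\{-1,0,1\}^d$ with mean $x$. Let $Y_r$ be the average of $r$ independent copies of $Z$. Then $Y_r\in\mathcal X$ whenever $r\le s-1$.

**Lemma 3.** *Let $w_i=\prod_{l\ne i}\frac{k+i}{i-l}$, where $1\le i,l\le k$. Then $\sum_i|w_i|\le(4e)^k$, and for every integer $r\ge1$,*
$$\Phi(x)=\sum_{i=1}^kw_i\,\mathbf E\,\Phi(Y_{(k+i)r}).\tag{3}$$

> **Algorithm 1: estimating $\Phi(x)$ for $x\in\Omega$**
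>
> 1. Let $Z_j=\operatorname{sign}(x_j)\,\mathrm{Bernoulli}(|x_j|)$, independently over $j$. Set $r=\lfloor(s-1)/(2k)\rfloor$.
> 2. For $i=1,\dots,k$, draw $Y_{(k+i)r}$ and send the points $y_l$ that Lemma 2 assigns to it.
> 3. Combine the replies $Q(\nabla f_a(y_l))$ with weights $w_ic_l$.
> 4. Average independent repetitions of Steps 2 and 3.

**Lemma 4.** *For $\zeta,\pi\in(0,\frac12]$, Algorithm 1 estimates $\Phi(x)$ within $\zeta$, with probability at least $1-\pi$, using $(d\,2^{kg_+}/(\zeta\pi))^C$ inner rounds.*

### 4.2 Extrapolation with Accurate Gradients

The factor $2^{kg_+}$ in Lemma 4 pays for averaging out noise. If $Z$ is instead a randomly chosen bit plane of $x$, the expectations in (3) have few terms and can be enumerated.

**Lemma 5.** *Let $n=1$, $\zeta\in(0,\frac12]$ and $b\ge C(k\log d+\log(1/\zeta))$. For $x\in\Omega$, one can compute $\Phi(x)$ within $\zeta$, with certainty, using $(d\,2^k/\zeta)^C$ inner rounds.*

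### 4.3 Acceleration

The Hessian of $f-p$ has norm at most $\eta$. We use the snapshots to correct this residual.

The routine $\mathrm{Solve}(\phi)$ runs projected gradient descent on $\phi$ with gradients estimated by Lemma 4 or 5. It returns $y\in\Omega$ and a vector $\nu$ in the normal cone of $\Omega$ at $y$, with $\nabla\phi(y)+\nu$ small. Section 7 gives the details.

> **Algorithm 2: accelerated correction**
>
> 1. Set $T=\lfloor S/2\rfloor$. If $T=0$, output the point returned by $\mathrm{Solve}(p)$.
> 2. Set $y_0=z_0=0$, $a_t=\frac{t+1}{4\eta}$ and $A_t=\frac{t(t+1)}{8\eta}$.
> 3. For $t=0,\dots,T-1$:
>    - Take a snapshot at $x_t=(A_ty_t+a_tz_t)/A_{t+1}$.
>    - Define $\phi_t(y)=p(y)+\langle\nabla f(x_t)-\nabla p(x_t),y\rangle+\eta\|y-x_t\|^2$.
>    - Compute $(y_{t+1},\nu_t)=\mathrm{Solve}(\phi_t)$ and take a snapshot at $y_{t+1}$.
>    - Set $\xi_t=\nabla f(y_{t+1})+\nu_t$ and $z_{t+1}=\Pi(z_t-a_t\xi_t)$.
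> 4. Output $y_T$.

#### 4.3.1 Theoretical Analysis

**Theorem 1.** *Let $S\ge0$, $b\ge2$ and $1\le k<2^{b_x-2}$. If $N\ge(d(S+1)2^{kg_+})^C$, then*
$$\mathcal E(S,N)\le\frac{Ce^{-ck}}{(S+1)^2}.$$

**Theorem 2.** *For instances with $n=1$ and the same range of $S$ and $k$, the same bound holds if $b\ge C(k\log d+\log(S+1))$ and $N\ge(d(S+1)2^k)^C$.*

**Remarks.** Take $S=0$ and $k=\Theta(\log(1/\epsilon))$. Then $b_x=\log\log(1/\epsilon)+O(1)$ suffices for accuracy $\epsilon$. The number of rounds is $\mathrm{poly}(d/\epsilon)$ if in addition $g=O(1)$, or if $n=1$ and $b\ge C\log d\,\log(1/\epsilon)$. Our constants deteriorate exponentially in $1/\rho$, so these are complexity bounds rather than practical methods.

## 5 Lower Bounds

Both lower bounds use $n=1$ and apply to every algorithm in the protocol of Section 3.2.

**Theorem 3.** *If $g\ge4$, $4000(S+1)\le d$ and $N\ge1$, then*
$$\mathcal E(S,N)\ge\frac1{(S+1)^2}\exp\Big(-C\,\frac{b+\log(dN)}{g}\Big).$$

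**Theorem 4.** *If $g\ge4$ and $4000(S+1)\le d$, then*
$$\mathcal E(S,N)\ge\frac{\exp(-Cb_x2^{b_x})}{(S+1)^2}.$$
*This holds for unlimited $N$, even if inner rounds return exact values and gradients.*

The construction multiplies a hard quadratic by a *gate* that equals 1 at the optimum and is tiny on $\mathcal X$. The gate for Theorem 3 comes from the inequality $\|q\|_1\le\|q\|^2$ for integer vectors. A degree-$O(k)$ gate costs only a factor $C^{-k}$ in amplitude, but suppresses the signal on $\mathcal X$ by $2^{-\Omega(gk)}$.

**Corollary 1.** *There is $C_0=C_0(\rho)$ such that, if $g\ge4$, $4000(S+1)\le d$, $N\ge d^{C_0}$ and $b\le\log N$, then*
$$e^{-C\min\{b_x2^{b_x},\,(\log N)/g\}}\le(S+1)^2\mathcal E(S,N)\le Ce^{-c\min\{2^{b_x},\,(\log N)/g\}}.$$
*If also $N\le2^{g2^{b_x}}$, then $\mathcal E(S,N)=N^{-\Theta(1/g)}/(S+1)^2$.*

**Remarks.** Fix $A,\gamma>0$ and let $d$ be large.

(i) *The threshold.* Suppose $b_x\le(\frac12-\gamma)\log d$, $N\le d^A$ and $b\le A\log d$. Theorem 3 gives error $\Omega_{A,\gamma}((S+1)^{-2})$ for $4000(S+1)\le d$. So the exponent 2 in [1, Theorem 4] cannot be improved at these widths. If instead $b_x\ge\frac12\log d-O(1)$, Theorem 1 reaches error $d^{-A}$ with $\mathrm{poly}(d)$ rounds, $b=2$ and no snapshots.

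(ii) *The two quantizers compound.* Take $n=1$, $S=0$ and target error $d^{-A}$. Let $\log\log d+C_A\le b_x\le(\frac12-\gamma)\log d$ and $b=O(\log d)$. Quantizing only the gradients costs $\mathrm{poly}(d)$ rounds, by projected SGD. Quantizing only the models also costs $\mathrm{poly}(d)$ rounds, by Theorem 2. Quantizing both costs $d^{\Theta(\log d)}$ rounds, by Theorems 1 and 3. To return to polynomially many rounds, $\Theta(\log^2d)$ gradient bits are necessary and sufficient.

(iii) *The least usable width.* For $S=0$ and $g\ge4$, Theorem 4 shows that accuracy $\epsilon$ requires
$$b_x\ge\log\log(1/\epsilon)-\log\log\log(1/\epsilon)-O(1).$$
This matches Theorem 1 up to the triple logarithm.

## 6 Conclusion

For analytic convex losses and an uncentered fixed-point format, the value of the inner rounds is governed by the distance of $b_x$ from $\frac12\log d$. With polynomially many rounds and logarithmic gradient width, they gain only a constant factor well below this threshold, and replace the snapshots at it. Two questions remain open: the factor $b_x$ between the saturation exponents in Corollary 1, and the optimal dependence on $N$ above the threshold.

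## References

[1] Y. Yu, J. Wu, L. Huang. Double quantization for communication-efficient distributed optimization. arXiv:1805.10111.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[3] W. Wen et al. TernGrad: Ternary gradients to reduce communication in distributed deep learning. NeurIPS, 2017.

[4] H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: A deeper understanding. NeurIPS, 2017.

[5] Z. Li, C. De Sa. Dimension-free bounds for low-precision training. NeurIPS, 2019.

[6] S.-A. Xu, H. Li, J. Ma, Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834.

[7] C. De Sa et al. High-accuracy low-precision training. arXiv:1803.03383.

[8] C. Philippenko, A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. NeurIPS, 2021.

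[9] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

[10] M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.

[11] P. L. Butzer. Linear combinations of Bernstein polynomials. Canad. J. Math., 1953.

[12] M. H. Quenouille. Notes on bias in estimation. Biometrika, 1956.

[13] F. Genans, E. Scornet. Increasing missingness to reduce bias: Richardson-SGD with missing data. arXiv:2605.19641.

[14] L. Becker, O. Klein, J. Slote, A. Volberg, H. Zhang. Dimension-free discretizations of the uniform norm by small product sets. arXiv:2310.07926.

[15] K. Ozaki, T. Ogita, S. Oishi, S. M. Rump. Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications. Numer. Algorithms, 2012.

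[16] R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.

[17] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. NeurIPS, 2022.

[18] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[19] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[21] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[22] D. von Rosen. Moments for the inverted Wishart distribution. Scand. J. Statist., 1988.

[23] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

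# Supplementary Materials

## 7 Analysis of the Algorithms

**Proof of Lemma 1.** We use classical summation by a conformal map. Put
$$a=\rho/5,\qquad\psi(w)=-a\ln(1-w),\qquad w_0=1-e^{-1/a},\qquad w_1=1-\tfrac12e^{-1/a}.$$
Then $\psi(w_0)=1$. For $|w|\le w_1$, the distance from $\psi(w)$ to $[0,1]$ is at most $a(\ln2+\pi/2)<\rho/2$.

Define $\lambda_j=\sum_{l\le k}w_0^l\,[w^l]\psi^j$, where $[w^l]$ extracts a Taylor coefficient. The coefficients of $\psi$ are nonnegative, so $0\le\lambda_j\le\psi(w_0)^j=1$.

For $x\in\Omega$, let $\varphi(t)$ be either $\nabla f(tx)$ or $t\nabla^2f(tx)$. Its Taylor coefficients $\varphi_j$ are $F_j(x)$ or $\nabla F_j(x)$, respectively. Cauchy's estimate gives $\|\nabla^2f\|\le2/\rho$ on $\Omega_{\rho/2}$. Hence $\|\varphi\circ\psi\|\le3/\rho$ on $|w|\le w_1$.

The degree-$k$ Taylor polynomial of $\varphi\circ\psi$, evaluated at $w_0$, equals $\sum_{j\le k}\lambda_j\varphi_j$. By Cauchy's estimate again, it differs from $\varphi(1)$ by at most
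$$\eta=\frac3\rho\cdot\frac{(w_0/w_1)^{k+1}}{1-w_0/w_1}.$$
Each $F_j$ is the gradient of a homogeneous part of $f$, so $\Phi$ is a gradient. ∎

**Proof of Lemma 2.** If $y=0$, use $\Phi(0)=\nabla f(0)$. Otherwise write $y=\delta q$. Choose $h=\pm2^eq$ in the direction of $y$, with $e\in\mathbb Z$ and $\rho/44<M\|h\|\le\rho/22$. Set $y_l=lh$. Then $y=\tau Mh$ with $0<\tau\le44\|y\|/\rho$.

Cauchy's estimate gives $\|F_j(Mh)\|\le22^{-j}$. So on $[0,1]$, the function $t\mapsto\nabla f(tMh)$ is within $22^{-M}$ of its degree-$M$ Taylor polynomial.

Let $\ell_{l,j}$ be the coefficient of $t^j$ in the Lagrange polynomial $\prod_{i\ne l}(Mt-i)/(l-i)$, where $0\le i,l\le M$. Then
$$\sum_{l,j}|\ell_{l,j}|\le\sum_l\frac{(2M)^M}{l!\,(M-l)!}=\frac{(4M)^M}{M!}\le11^M.$$
Set $c_l=\sum_{j\le k}\lambda_j\tau^j\ell_{l,j}$, so that $\sum_l|c_l|\le11^M\Gamma(y)$. Applied to the Taylor polynomial, these weights give exactly $\sum_j\lambda_j\tau^jF_j(Mh)=\Phi(y)$. The remainder contributes at most $11^M\Gamma(y)\,22^{-M}$. ∎

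**Proof of Lemma 3.** Expand a monomial of degree $1\le j\le k$ in $Y_r$. Group its terms by the partition $\mathcal P$ of the $j$ factors that records which copies of $Z$ coincide. This gives
$$\mathbf E\prod_{l=1}^j(Y_r)_{i_l}=\sum_{\mathcal P}\frac{r(r-1)\cdots(r-|\mathcal P|+1)}{r^j}\prod_{I\in\mathcal P}\mathbf E\prod_{l\in I}Z_{i_l}.$$
The right side is a polynomial in $1/r$ of degree at most $j-1$. Its constant term comes from the partition into singletons and equals $\prod_lx_{i_l}$.

Thus $\mathbf E\Phi(Y_r)$ is a polynomial in $1/r$ of degree at most $k-1$, with constant term $\Phi(x)$. Identity (3) is Lagrange interpolation at zero. Finally,
$$\sum_i|w_i|\le\sum_i\frac{(2k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(4k)^{k-1}}{(k-1)!}\le(4e)^k.\qquad∎$$

**Proof of Lemma 4.** Each sample size $r'=(k+i)r$ satisfies $\max\{k,s/8\}\le r'\le s-1$. Therefore
$$\mathbf E\|Y_{r'}-x\|^2\le\|x\|_1/r'\le8\sqrt d/s=16\cdot2^g.$$

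The norm $\|Y_{r'}-x\|$ is a convex, $(r')^{-1/2}$-Lipschitz function of independent Bernoulli variables. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [20, Theorem 6.10]. Hence
$$(\mathbf E\|Y_{r'}\|^{2k})^{1/(2k)}\le1+4\cdot2^{g/2}+C\sqrt{k/r'}\le C2^{g_+/2}.$$
It follows that $\sum_i|w_i|\,(\mathbf E\,\Gamma(Y_{(k+i)r})^2)^{1/2}\le V$, for some $V=2^{Ckg_+}\ge2^k$.

Take $M=\lceil\log(2V/\zeta)\rceil$. By (2) and Assumption 2, the replies are unbiased and have norm at most $3\sqrt d$. By Lemmas 2 and 3, one repetition has bias at most $\zeta/2$ and root mean square norm at most $3\sqrt d\,11^MV$.

By Chebyshev's inequality, $\lceil36d\,121^MV^2/(\zeta^2\pi)\rceil$ repetitions suffice. Each uses $k(M+1)$ rounds. ∎

**Proof of Lemma 5.** Truncate the binary expansion of each $|x_i|$ after $J$ digits, writing $1=0.11\ldots$ if needed. This gives
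$$x'=\sum_{j=1}^J2^{-j}q_j\in\Omega,\qquad q_j\in\{-1,0,1\}^d,\qquad\|x-x'\|\le\sqrt d\,2^{-J}.$$
Since $\Phi$ is $(1+\eta)$-Lipschitz on $\Omega$, some $J\le C\log(d/\zeta)$ gives $\|\Phi(x)-\Phi(x')\|\le\zeta/3$.

Let $Z=q_j$ with probability $2^{-j}$, and $Z=0$ otherwise. Apply (3) to $x'$ with $r=1$. Each $Y_{k+i}$ is determined by how often each of the $J+1$ outcomes occurs. So it takes at most $2^{2k+J}$ values, all in $\mathcal X$ and of norm at most $\sqrt d$.

Thus $\Phi(x')=\sum_y\omega_y\Phi(y)$, with at most $k2^{2k+J}$ terms and known weights. Moreover $\sum_y|\omega_y|\Gamma(y)\le V=d^{Ck}$.

Apply Lemma 2 to every term, with $M=\lceil\log(3V/\zeta)\rceil$. The interpolation error is at most $\zeta/3$. By (2), the quantization error is at most $8\sqrt d\,2^{-b}11^MV$, which is at most $\zeta/3$ under the hypothesis on $b$. The number of rounds is at most $k2^{2k+J}(M+1)$. ∎

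**Proof of Theorems 1 and 2.** Set $\zeta=\min\{1,\eta\}/(2(S+1)^2)$. Suppose first that every estimate of $\Phi$ is within $\zeta$.

*The routine Solve.* Let $\phi$ be $p$ or $\phi_t$. On $\Omega$ it is $L$-smooth with $L=4+3\eta\le C$, and its gradient is bounded by $C$. We have estimates $\hat G$ of $\nabla\phi$ with error at most $2\zeta$.

Starting at zero, iterate $y'=\Pi(y-\hat G/L)$ and write $\Delta=y'-y$. The projection inequality and smoothness give
$$\phi(y')\le\phi(y)-\tfrac L2\|\Delta\|^2+2\zeta\|\Delta\|.$$
Every step with $\|\Delta\|>2\zeta$ therefore lowers $\phi$ by at least $4\zeta^2$. Within $C/\zeta^2$ steps we reach one with $\|\Delta\|\le2\zeta$.

At that step, return $y'$ and $\nu=-\hat G-L\Delta$. The vector $\nu$ is normal to $\Omega$ at $y'$, and
$$\|\nabla\phi(y')+\nu\|\le(4L+2)\zeta\le C\zeta.\tag{4}$$
If the step limit is exceeded, abort and output zero.

*The case $T=0$.* Here (4) gives $\|\nabla f(y')+\nu\|\le\eta+C\zeta$. By convexity, the error is at most $2(\eta+C\zeta)\le C\eta$.

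*The case $T\ge1$.* Let $x^*$ minimize $f$ on $\Omega$, and put $D_t=y_{t+1}-x_t$. We have
$$\xi_t+2\eta D_t=\nabla\phi_t(y_{t+1})+\nu_t+\nabla(f-p)(y_{t+1})-\nabla(f-p)(x_t).$$
By (4) and Lemma 1, this vector has norm at most $C\zeta+\eta\|D_t\|$. Hence
$$\langle\xi_t,D_t\rangle+\frac{\|\xi_t\|^2}{4\eta}=\frac{\|\xi_t+2\eta D_t\|^2-4\eta^2\|D_t\|^2}{4\eta}\le\frac{C\zeta^2}\eta.\tag{5}$$

Define $R_t=A_t(f(y_t)-f(x^*))+\frac12\|z_t-x^*\|^2$. The vector $\xi_t$ is a subgradient at $y_{t+1}$ of $f$ restricted to $\Omega$. Using $A_{t+1}=A_t+a_t$ and the nonexpansiveness of $\Pi$, we get
$$\begin{aligned}R_{t+1}-R_t&\le A_t\langle\xi_t,y_{t+1}-y_t\rangle+a_t\langle\xi_t,y_{t+1}-z_t\rangle+\tfrac12a_t^2\|\xi_t\|^2\\&=A_{t+1}\langle\xi_t,D_t\rangle+\tfrac12a_t^2\|\xi_t\|^2.\end{aligned}$$
Since $a_t^2/2\le A_{t+1}/(4\eta)$, (5) bounds this by $CA_{t+1}\zeta^2/\eta$. Summing over $t$ gives
$$f(y_T)-f(x^*)\le\frac{4\eta}{T(T+1)}+\frac{CT\zeta^2}\eta\le\frac{C\eta}{(S+1)^2}.$$

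*Counting rounds.* The algorithm requests at most $K=C(S+1)/\zeta^2$ estimates. For Theorem 1, apply Lemma 4 with $\pi=\zeta/K$. Some estimate fails with probability at most $\zeta$, and the error is always at most 2. For Theorem 2, apply Lemma 5. In both cases $1/\zeta\le(2^k(S+1))^C$, which gives the stated budgets. ∎

## 8 Analysis of the Lower Bounds

Put $m=2000(S+1)$ and $d'=d-m\ge d/2$. Write $x=(u,v)\in\mathbb R^{d'}\times\mathbb R^m$.

### 8.1 A Hard Quadratic

Let $W=XX^\top$, where $X$ is an $m\times(m+4)$ standard Gaussian matrix. Define
$$A=\frac W{16m},\qquad q_A(v)=\tfrac12v^\top Av-\frac{v_1}{32m^{3/2}},\qquad v^*=\arg\min q_A.$$

**Lemma 6.** *Suppose a randomized algorithm makes at most $S$ adaptive queries $v\mapsto Av$ and outputs $\hat v$. With probability at least $3/4$,*
$$A\preceq I,\qquad\|v^*\|\le\tfrac12,\qquad\min\{0,q_A(\hat v)\}-q_A(v^*)\ge\frac1{12800m^2}.$$

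*Proof.* We use three standard facts.

- Take an identity-scale Wishart matrix with $\nu$ degrees of freedom. Its first diagonal entry is $\kappa\sim\chi^2_\nu$. The rest of its first column is $\sqrt\kappa\,\xi$, with $\xi$ standard Gaussian. Its Schur complement is Wishart with $\nu-1$ degrees of freedom. These three objects $\kappa$, $\xi$ and the complement are independent [21, Theorem 3.2.10].
- For our $W$, we have $1/(W^{-1})_{11}\sim\chi_5^2$ and $\mathbf EW^{-2}=\frac{m+3}{12}I$ [21, 22].
- $\Pr(\|X\|>\sqrt m+\sqrt{m+4}+t)\le e^{-t^2/2}$ [23, Theorem II.13].

Treat $\hat v$ as one more query. After orthonormalizing and padding, there are $T=S+1$ orthonormal queries. Let $V_t$ be the span of the first $t$.

Maximize $\Psi(w)=2w_1-w^\top Ww$ over the $V_t$-component of $w$. What remains is a function of $w'\in V_t^\perp$ of the form
$$\sigma_t+2\langle r_t,w'\rangle-w'^\top W_tw'.$$
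Here $\sigma_t=\max_{V_t}\Psi$ and $r_t$ are determined by the history, and $W_t$ is the Schur complement. By the first fact, rotation invariance and induction, $W_t$ is conditionally Wishart with $m+4-t$ degrees of freedom.

Let $e\in V_t^\perp$ be the next query. Write $r_t=\theta e+r_\perp$ and $W_te=\kappa e+\sqrt\kappa\,\xi$. Maximizing over the $e$-component gives
$$\sigma_{t+1}=\sigma_t+\theta^2/\kappa,\qquad r_{t+1}=r_\perp-\theta\xi/\sqrt\kappa.$$
Conditionally on the history, $\mathbf E\kappa^{-1}=1/(m+2-t)$ and $\mathbf E\|\xi\|^2=m-t-1$. Thus $\mathbf E\|r_t\|^2\le\|r_0\|^2=1$ for all $t$, and
$$\mathbf E\sigma_T\le T/(m-T)=1/1999.$$

By Markov's inequality and the facts above, the events
$$\sigma_T\le\tfrac1{100},\qquad(W^{-1})_{11}\ge\tfrac1{50},\qquad\|W^{-1}e_1\|^2\le m,\qquad\|W\|\le16m$$
fail with probabilities at most $0.051$, $0.1$, $0.084$ and $e^{-m/2}$. These sum to less than $1/4$.

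Finally, $q_A(w/(2\sqrt m))=-\Psi(w)/(128m^2)$. The maximum of $\Psi$ is $(W^{-1})_{11}$, attained at $W^{-1}e_1$. Since $0,\hat v\in V_T$, the claim follows. ∎

### 8.2 Hiding the Quadratic behind a Gate

Let $P$ be a real homogeneous polynomial of degree $D\ge1$ on $\mathbb R^{d'}$ with $\max_{\|u\|=1}|P(u)|=1$. Define
$$\beta(u)=P(2u)\,e^{D(1-4u^\top u)/2},\qquad B=\beta^2.$$
Because $te^{(1-t^2)/2}\le1$, we have $0\le B\le1$. Also $B(u^*)=1$ for some $u^*$ of norm $1/2$.

For real $x,y$, the coefficient of $e^{-iDt}$ in $P(x\cos t+y\sin t)$ is $2^{-D}P(x+iy)$. Hence $|P(x+iy)|\le2^D(\|x\|+\|y\|)^D$, and so $|\beta(x+iy)|\le C^D$ for $\|y\|\le4$.

By Cauchy's estimates, $\beta$, $B$ and their first two derivatives are bounded by some $K=C^D\ge1$ on $\|y\|\le2$. Since $1-B$ is nonnegative and $K$-smooth on $\mathbb R^{d'}$,
$$\|\nabla B\|^2\le2K(1-B).\tag{6}$$

Fix a smooth function $\chi$ that equals 1 on $(-\infty,3]$ and 0 on $[4,\infty)$. Put
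$$H_A(v)=\chi(\|v\|)\big(q_A(v)-\tfrac12\|v\|^2\big).$$
For $0\preceq A\preceq I$, this function and its first two derivatives are bounded by an absolute constant $C_1\ge1$. Define
$$G(v)=\tfrac12\|v\|^2+3C_1(\|v\|-2)_+^2,\qquad\epsilon_0=\frac1{4C_1^2K},$$
$$f_0(u,v)=\tfrac12\|u-u^*\|^2+\epsilon_0G(v),\qquad f_A(u,v)=f_0(u,v)+\epsilon_0B(u)H_A(v).$$

**Lemma 7.** *There is an absolute constant $C_2$ such that $f_A/C_2$ satisfies Assumptions 1 and 2 with $n=1$ whenever $0\preceq A\preceq I$. If also $\|v^*\|\le1/2$, then every $(u,v)\in\Omega$ satisfies*
$$f_A(u,v)-\min_\Omega f_A\ge\epsilon_0\big(\min\{0,q_A(v)\}-q_A(v^*)\big).$$

*Proof.* The gradient of $f_A$ is Lipschitz with an absolute constant, because $\epsilon_0K\le1$. To prove convexity, it suffices to check the Hessian almost everywhere.

We first show $\nabla^2G+B\nabla^2H_A\succeq(1-B)I$. For $\|v\|\le3$, this follows from $\nabla^2H_A=A-I$. For $\|v\|\ge3$, it follows from $\nabla^2G\succeq(1+2C_1)I$.

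By (6), the Hessian form of $f_A$ in direction $(h_u,h_v)$ is therefore at least
$$\tfrac34\|h_u\|^2-2\epsilon_0C_1\sqrt{2K(1-B)}\,\|h_u\|\|h_v\|+\epsilon_0(1-B)\|h_v\|^2.$$
This is nonnegative, since $2\epsilon_0C_1^2K=\frac12\le\frac34$.

For $\|v\|\le2$,
$$f_A=\tfrac12(u-u^*)^\top(u-u^*)+\epsilon_0\big[(1-B(u))\tfrac12v^\top v+B(u)q_A(v)\big].$$
The right side is entire. Its gradient is bounded by an absolute constant on the complex ball of radius 2, which contains $\Omega_\rho$. This proves the first claim.

The same formula gives $f_A\ge\epsilon_0\min\{0,q_A(v)\}$ on $\Omega$, and $f_A(u^*,v^*)=\epsilon_0q_A(v^*)$. As $(u^*,v^*)\in\Omega$, the second claim follows. ∎

**Lemma 8.** *Suppose that, for every $0\preceq A\preceq I$, the inner rounds on $f_A/C_2$ can be simulated from $f_0$ and the snapshot answers by a rule independent of $A$. If the simulated run is within total variation $1/4$ of the real run, then the worst-case expected error is at least $C^{-D}/(S+1)^2$.*

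*Proof.* A snapshot at $(u,v)$ can be answered from the single product $Av$. So the simulated run is an algorithm of the kind in Lemma 6.

Couple the real and simulated runs. With probability at least $3/4-1/4$, the conclusions of Lemma 6 hold for the real output. By Lemma 7, some admissible instance then has expected error at least $\epsilon_0/(25600\,C_2m^2)$. Since $\epsilon_0\ge C^{-D}$ and $m=2000(S+1)$, the claim follows. ∎

### 8.3 Proof of Theorem 4

Let $D=2b_x2^{b_x}$. The homogeneous polynomials of degree $D$ in $b_x+1\le d'$ variables form a space of dimension
$$\binom{D+b_x}{b_x}>(D/b_x)^{b_x}=2^{b_x(b_x+1)}.$$
The right side is the number of points in $\{-s,\dots,s-1\}^{b_x+1}$. Hence some nonzero $P$ of degree $D$ vanishes at all of them. Normalize it as in Section 8.2.

By homogeneity, $\beta$ vanishes at the $u$-component of every point of $\mathcal X$. So do $B$ and $\nabla B$. Thus $f_A$ and $f_0$ have the same values and gradients on $\mathcal X$, and the inner rounds can be simulated exactly. Lemma 8 completes the proof. ∎

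### 8.4 Proof of Theorem 3

**Lemma 9.** *For $\alpha\ne0$ and any $\alpha'$,*
$$\mathrm{TV}(Q(\alpha),Q(\alpha'))\le2^{b+24}d\,\|\alpha-\alpha'\|/\|\alpha\|.$$

*Proof.* Put $\gamma=\|\alpha-\alpha'\|/\|\alpha\|$. We may assume $\sqrt d\,\gamma<1/2$, since otherwise the bound exceeds 1. The unrounded scales satisfy $|t-t'|\le\sqrt d\,\gamma t$.

Floating-point gaps that meet $[t/2,\infty)$ have length at least $2^{-25}t$. So the two rounded scales can be coupled to agree except with probability $2^{25}\sqrt d\,\gamma$.

Given a common scale $\delta\ge t$, the rounded coordinates can be coupled to agree except with probability $\|\alpha-\alpha'\|_1/\delta\le2^{b-1}d\gamma$. Adding the two bounds proves the lemma. ∎

*The gate.* Let
$$P_0(u)=\frac{2u_1(u_2+\dots+u_{d'})}{\sqrt{d'-1}},\qquad\beta_0(u)=P_0(2u)\,e^{1-4\|u\|^2}.$$
The maximum of $|P_0|$ on the unit sphere is 1. Take $P=P_0^k$, with $k$ chosen below. Then $D=2k$ and $B=\beta_0^{2k}$.

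For an integer vector $q$ with $\|q\|_\infty\le s$, we use $\|q\|_1\le\|q\|^2$ and $d'-1\ge d/4$ to get
$$|P_0(q)|\le\frac{2s\|q\|_1}{\sqrt{d'-1}}\le2^{1-g}\|q\|^2.$$
Since $te^{1-t}\le1$, it follows that $|\beta_0|\le2^{1-g}$ on $\mathcal X$. Here $\beta_0$ is viewed as a function of $(u,v)$.

Let the absolute constant $C_3\ge1$ bound the first two derivatives of $\beta_0$, and put $r=2^{-g}/C_3$. Within distance $r$ of $\mathcal X$ we have $|\beta_0|\le3\cdot2^{-g}\le2^{-g/2}$, because $g\ge4$. On that neighborhood,
$$\|\nabla(BH_A)\|,\ \|\nabla^2(BH_A)\|\le\omega:=Ck^22^{-g(k-1)}.\tag{7}$$

Using $k^2\le4^k\le2^{gk/2}$, we obtain $\omega/r\le C2^{2g-gk/2}$. Since $2g\le\log d$, there is an integer $2\le k\le C(b+\log(dN))/g$ for which
$$2^{b+24}d\cdot\frac{2\omega}r\le\frac1{4N}.\tag{8}$$
In particular $\omega\le1/2$.

*The simulation.* Consider an inner round at $y=(y_u,y_v)\in\mathcal X$ whose true reply is $Q(\alpha)$. The simulator returns $Q(\alpha')$, with $\alpha'$ chosen as follows. We omit the common factor $1/C_2$, which does not affect relative errors.

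1. Suppose $\alpha=\nabla f_A(y)$. Take $\alpha'=\nabla f_0(y)$, so that $\|\alpha-\alpha'\|\le\omega$. Since $|\beta_0(u^*)|=1$, we have $\|\alpha'\|\ge\|y_u-u^*\|\ge r$.

2. Suppose $\alpha=\nabla f_A(y)-\nabla f_A(\tilde x)$ and $\|y-\tilde x\|\le r$. Take $\alpha'=\nabla f_0(y)-\nabla f_0(\tilde x)$. The function $f_0$ is $\epsilon_0$-strongly convex, so (7) gives
$$\|\alpha-\alpha'\|\le\epsilon_0\omega\|y-\tilde x\|\le\omega\|\alpha'\|.$$
If $y=\tilde x$, both replies are zero.

3. Suppose $\alpha=\nabla f_A(y)-\nabla f_A(\tilde x)$ and $\|y-\tilde x\|>r$. Take $\alpha'=\nabla f_0(y)-\nabla f_A(\tilde x)$, using the stored snapshot answer. Then $\|\alpha-\alpha'\|\le\epsilon_0\omega$. By (7), $f_A$ is $(\epsilon_0/2)$-strongly convex within distance $r$ of $y$, and it is convex everywhere. Monotonicity of its derivative along the segment from $y$ to $\tilde x$ gives $\|\alpha\|\ge\epsilon_0r/2$.

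In each case, $\|\alpha-\alpha'\|$ is at most $2\omega/r$ times the norm of one of the two vectors. By Lemma 9 and (8), each simulated reply is within total variation $1/(4N)$ of the true reply, whatever the history. The two runs are therefore within total variation $1/4$. Lemma 8 with $D=2k$ completes the proof. ∎

## 9 Proof of Corollary 1

The lower bound combines Theorems 3 and 4, since $b+\log(dN)\le3\log N$.

For the upper bound, let $C'$ be the exponent in the budget of Theorem 1, and take $C_0\ge4C'$. Then $(d(S+1))^{C'}\le\sqrt N$. Set
$$k=\min\Big\{2^{b_x-2}-1,\ \Big\lfloor\frac{\log N}{2C'g}\Big\rfloor\Big\}.$$
If $k\ge1$, Theorem 1 applies, and $k\ge c\min\{2^{b_x},(\log N)/g\}$. If $k=0$, that minimum is bounded by a constant. Nesterov's projected method on the snapshots alone then gives error $C/(S+1)^2$.

When $N\le2^{g2^{b_x}}$, both minima in the corollary equal $(\log N)/g$. This quantity is at least $2C_0$, so enlarging $C_0$ absorbs the leading constant into the exponent. ∎
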